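# The Sample Complexity of Fixed-Structure Bayesian Networks, Without Covering Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Dasgupta's sample complexity bound for Bayesian networks of known structure, with or without hidden nodes. The log loss of an example is estimated from random yes/no tests of individual nodes, and the possible outcomes of these tests are counted directly. The resulting bound has explicit constants and holds at every accuracy.

**Keywords:** Bayesian networks, hidden variables, PAC learning, pseudo dimension

## 1. Introduction

Dasgupta (1997, Theorem 1) showed that an $n$-node Bayesian net of known structure can be learned to within $\epsilon$ of the best achievable Kullback-Leibler divergence from

$$\tilde O\left(\frac{n^2}{\epsilon^2}\left(\ln\frac1\delta+d\max\{\ln|X_H|,1\}\right)\right) \tag{1}$$

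examples. Here $\delta$ is the failure probability, $d$ is the sum of the pseudo dimensions at the nodes, and $X_H$ is the set of joint values of the hidden variables. Nothing is assumed about the target distribution.

We derive this from one observation. Up to scale, the log loss of a complete assignment is the probability that a random node's conditional probability falls below a random threshold. It can therefore be estimated from finitely many bits, and for the whole net these bits form a single class of VC dimension at most $d$. The proof assumes nothing beyond the inequalities of Jensen and Markov.

## 2. The advantages of a direct argument

The original proof has four parts, numbered there as Lemmas 3–6:

- a uniform convergence theorem in terms of empirical $L_1$ covers;
- a bound on the size of such covers in terms of pseudo dimension;
- a rule for combining covers across nodes;
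- a rule for carrying a cover through the sum over hidden values, using an auxiliary distribution.

The first two are quoted from Pollard (1984) and Haussler (1992), and they hold most of the difficulty. One combines symmetrization with approximation by a sample-dependent cover. The other passes from covers to packings, separates a packing with random points and thresholds, applies Sauer's lemma, and solves an implicit inequality for the size of the packing.

We keep only Sauer's lemma and symmetrization, and prove each in a few lines. A single variance estimate connects them to the log loss. No cover, packing or metric on hypotheses appears, there is no implicit inequality to solve, and hidden nodes need no separate treatment.

The ingredients are classical. Sauer's lemma is due to Sauer (1972), Shelah (1972), and Vapnik and Chervonenkis (1971). The last of these papers also uses a second sample for symmetrization; we use the standard version based on Jensen's inequality (van der Vaart & Wellner, 1996). Reducing a real-valued class to threshold indicators goes back to Vapnik (1982), and a recent instance is Fact 3.7 of Lange, Marcussen, and Vasilyan (2026). That reduction needs a loss that is linear in the indicators, which fails once nodes are hidden. We get around this by sampling the indicators, in the manner of Maurey (Pisier, 1981) and of Schapire, Freund, Bartlett, and Lee (1998). Our count over all hidden completions of a sample is the one that Sabato and Tishby (2012) use for bags of instances. The fact that multiplicative errors survive a sum over hidden states was exploited by Abe and Warmuth (1992).

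Later work gives better rates for fully observed nets with probability tables (Bhattacharyya, Gayen, Price, & Vinodchandran, 2020). It also treats circuits with latent variables under other distances, when the target belongs to the class (Leland & Choi, 2026). We know of no earlier proof of (1) in its full generality other than the original.

## 3. The specification of the net

Fix a directed acyclic graph on $n$ discrete variables. Write a complete assignment as $(x,y)$, where $x\in X_O$ is observed and $y\in X_H$ is hidden. Let $K=|X_H|$, with $K=1$ if no node is hidden.

Node $i$ has a class $H_i$ of conditional probability functions. For $h_i\in H_i$, the number $h_i(x,y)$ is the probability of the value that $(x,y)$ gives to node $i$, conditional on the values it gives to the parents of $i$. A hypothesis $h\in H=H_1\times\cdots\times H_n$ has log loss

$$\ell_h(x)=-\ln\sum_{y\in X_H}\prod_{i=1}^n h_i(x,y).$$

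A class of $\{0,1\}$-valued functions *shatters* a set if it realizes every bit pattern on that set. Its *VC dimension* is the largest size of a shattered set. The *pseudo dimension* of $H_i$ is the VC dimension of the functions

$$(x,y,\theta)\mapsto \mathbf 1[h_i(x,y)\le\theta],\qquad h_i\in H_i,$$

where $\theta$ ranges over the reals.¹ We assume that it is at most $d_i$, and set $d=d_1+\cdots+d_n$.

## 4. A learning model

The learner sees independent examples $s_1,\dots,s_m$ from an arbitrary distribution $P$ on $X_O$. We write $\mathbf E$ for true expectations and $\mathbf E^*$ for sample averages. With probability greater than $1-\delta$, the output $\hat g$ must satisfy $d_{KL}(P,\hat g)<d_{KL}(P,h)+\epsilon$ for every $h\in H$. The divergence $d_{KL}(P,h)$ is $\mathbf E\ell_h$ minus the entropy of $P$, so the requirement is

$$\mathbf E\ell_{\hat g}<\mathbf E\ell_h+\epsilon\quad\text{for all }h\in H. \tag{2}$$

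As in the original theorem, each $H_i$ comes with an *$(\epsilon/2n,\gamma)$-bounded approximation*, where $0<\gamma<1$ (Abe, Takeuchi, & Warmuth, 1991). This is a subclass $G_i\subseteq H_i$ with values in $[\gamma,1]$, such that every $h_i\in H_i$ satisfies $h_i\le e^{\epsilon/(2n)}g_i$ for some $g_i\in G_i$. Each variable then has at most $1/\gamma$ values, so $X_O$ and $X_H$ are finite.²

Put $G=G_1\times\cdots\times G_n$. Multiplying these inequalities over $i$ and summing over $y$ shows that

$$\text{for every }h\in H\text{ there is a }g\in G\text{ with }\ell_g\le\ell_h+\epsilon/2. \tag{3}$$

The learner maximizes the likelihood over $G$, exactly or approximately. Our task is to show that $\mathbf E^*\ell_g$ is close to $\mathbf E\ell_g$ for all $g\in G$ at once.

## 5. Sample complexity via random tests

### 5.1. Estimating the log loss

A *test* is a pair $\tau=(i,u)$, where $i$ is a node and $u\in[0,1]$. Its *outcome* for $g\in G$ at $(x,y)$ is the bit

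$$b_g(x,y,\tau)=\mathbf 1[g_i(x,y)\le\gamma^u].$$

This bit is 1 exactly when $u\le \ln g_i(x,y)/\ln\gamma$, and that ratio lies in $[0,1]$. Set $M=n\ln(1/\gamma)$. If $i$ and $u$ are independent and uniform, the outcome is 1 with probability

$$p_g(x,y)=-\frac1M\sum_{i=1}^n\ln g_i(x,y),\qquad\text{and so}\qquad \ell_g(x)=-\ln\sum_y e^{-Mp_g(x,y)}.$$

Attach $r$ independent random tests to $x$, forming an *extended example* $w=(x,\tau_1,\dots,\tau_r)$. The tests belong to the analysis only; the learner does not use them. Replacing probabilities by frequencies, define

$$\hat p_g(w,y)=\frac1r\sum_{k=1}^r b_g(x,y,\tau_k),\qquad f_g(w)=-\ln\sum_y e^{-M\hat p_g(w,y)}.$$

Both $\ell_g$ and $f_g$ take values in $[-\ln K,\,M-\ln K]$, an interval of length $M$. Let $\bar f_g(x)$ be the expectation of $f_g(w)$ over the tests.

**LEMMA 1** Accuracy of the tests. *For all $g\in G$ and $x\in X_O$,*

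$$|\bar f_g(x)-\ell_g(x)|\le \frac{MK}{2\sqrt r}.$$

**Proof:** If every exponent in a sum of exponentials moves by at most $\Delta$, the logarithm of the sum moves by at most $\Delta$. Hence

$$|f_g(w)-\ell_g(x)|\le M\max_y|\hat p_g(w,y)-p_g(x,y)|. \tag{4}$$

Each of the $K$ differences on the right has mean zero and variance at most $1/(4r)$, so its expected absolute value is at most $1/(2\sqrt r)$. Bound the maximum by the sum and take expectations. ■

### 5.2. Counting the outcomes

**LEMMA 2** Number of patterns. *Let $0<t\le1$. On any list of $T$ triples $(x,y,\tau)$, the functions $b_g$, $g\in G$, produce at most $t^{-d}(1+t)^T$ bit patterns.*

**Proof:** By the definition of pseudo dimension, a set of triples shattered by the $b_g$ contains at most $d_i$ triples that test node $i$. So the patterns form a set $V\subseteq\{0,1\}^T$ of VC dimension at most $d$.

That every such $V$ has $|V|\le t^{-d}(1+t)^T$ is a form of Sauer's lemma, which we prove by induction on $T$. If $T=0$ or $d=0$, then $|V|\le1$. Otherwise, let $V_1$ and $V_2$ be the sets of strings of length $T-1$ having, respectively, at least one and exactly two extensions in $V$. Then $V_1$ has VC dimension at most $d$. Also $V_2$ shatters no set of size $d$, since $V$ would shatter that set together with the last coordinate. Therefore

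$$|V|=|V_1|+|V_2|\le\left(t^{-d}+t^{-(d-1)}\right)(1+t)^{T-1}=t^{-d}(1+t)^T.\qquad■$$

### 5.3. Convergence of the estimates

**LEMMA 3** Uniform convergence. *For every $L\ge1$,*

$$\mathbf P\left(\exists g\in G:\ |\mathbf E^*\bar f_g-\mathbf E\bar f_g|\ge \frac ML\right)\le 2\,(8rKL^2)^d\,e^{-m/(4L^2)}.$$

**Proof:** There are finitely many possible samples. By keeping one witness $g$ for each sample on which the event occurs, we may assume that $G$ is finite.

Extend each $s_j$ to $w_j$ with fresh tests, and let $(w_1',\dots,w_m')$ be an independent copy of $(w_1,\dots,w_m)$. Put $c_{g,j}=f_g(w_j)-f_g(w_j')$. Then $|c_{g,j}|\le M$ and

$$D_g:=m\left(\mathbf E^*\bar f_g-\mathbf E\bar f_g\right)=\mathbf E\Big[\sum_j c_{g,j}\ \Big|\ s_1,\dots,s_m\Big].$$

Exchanging $w_j$ with $w'_j$ preserves the joint distribution and negates $c_{g,j}$ for every $g$. Let $\sigma_1,\dots,\sigma_m$ be uniform random signs, independent of each other and of everything else. For any real $\lambda$, Jensen's inequality and this symmetry give

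$$\mathbf E\max_g e^{\lambda D_g}\le\mathbf E\max_g e^{\lambda\sum_j c_{g,j}}=\mathbf E\max_g e^{\lambda\sum_j\sigma_jc_{g,j}}. \tag{5}$$

Now fix the $2m$ extended examples. The vector $(c_{g,1},\dots,c_{g,m})$ is determined by $2mrK$ outcomes of $b_g$, one for each attached test and each $y$. Apply Lemma 2 with $t=1/(8rKL^2)$, and use $1+t\le e^t$. As $g$ varies, the vector takes at most

$$N=(8rKL^2)^d\,e^{m/(4L^2)}$$

values. Bound the last maximum in (5) by the sum over these values. Averaged over the signs, each term equals $\prod_j\cosh(\lambda c_{g,j})\le e^{m\lambda^2M^2/2}$. For $\lambda=\pm1/(LM)$ we obtain

$$\mathbf E\max_g e^{\lambda D_g}\le Ne^{m/(2L^2)}.$$

If $|D_g|\ge mM/L$, then $e^{\lambda D_g}\ge e^{m/L^2}$ for one of these two choices of $\lambda$. By Markov's inequality, the probability that this happens for some $g$ is at most $2Ne^{-m/(2L^2)}$. ■

### 5.4. The bound for the network

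**THEOREM 1** Dasgupta's bound, with explicit constants. *In the setting of Sections 3 and 4, let $\epsilon>0$, $0<\delta<1$ and $L=\lceil 12n\ln(1/\gamma)/\epsilon\rceil$. Suppose that*

$$m>4L^2\left(d\ln\left(8|X_H|^3L^4\right)+\ln\frac2\delta\right). \tag{6}$$

*Then, with probability greater than $1-\delta$,*

*(a) $|\mathbf E^*\ell_g-\mathbf E\ell_g|<\epsilon/6$ for all $g\in G$, and*

*(b) every $\hat g\in G$ with $\mathbf E^*\ell_{\hat g}\le\inf_{g\in G}\mathbf E^*\ell_g+\epsilon/6$ satisfies (2).*

*In particular, the sample complexity obeys (1), where $\tilde O$ hides only powers of $\log\frac{n}{\epsilon\gamma}$.*

**Proof:** Take $r=K^2L^2$. By Lemma 1, $\bar f_g$ and $\ell_g$ differ by at most $M/(2L)$ at every point. By (6), the event in Lemma 3 has probability less than $\delta$. Outside that event, every $g\in G$ satisfies

$$|\mathbf E^*\ell_g-\mathbf E\ell_g|<\frac M{2L}+\frac ML+\frac M{2L}\le\frac\epsilon6,$$

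which is (a). For (b), take any $h\in H$ and the corresponding $g$ from (3). Then

$$\mathbf E\ell_{\hat g}<\mathbf E^*\ell_{\hat g}+\frac\epsilon6\le\mathbf E^*\ell_g+\frac\epsilon3<\mathbf E\ell_g+\frac\epsilon2\le\mathbf E\ell_h+\epsilon.$$

It remains to compare (6) with (1). If $\epsilon>2M$, any two losses $\ell_g$ differ by less than $\epsilon/2$. By (3), every member of $G$ then satisfies (2), and no examples are needed. Otherwise $L\le14n\ln(1/\gamma)/\epsilon$, and $\epsilon\le2n\ln(1/\gamma)\le 2n/\sqrt\gamma$. These give $\ln L\le\ln\frac{14n}{\epsilon\gamma}$ and $\ln\frac1\gamma\le2\ln\frac{2n}{\epsilon\gamma}$, so the right side of (6) has the form (1). ■

The node in each test is chosen at random for a reason. Testing every node against a fixed grid of thresholds would make $r$ at least $n$ and leave a term $d\ln n$. The bound (1) has no room for that term when $\epsilon$ is a constant fraction of $n$.

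### 5.5. Nodes with few hidden parents

The proof is now complete, but two small changes strengthen the result. Suppose that, for each node, the hidden variables among that node and its parents have at most $\kappa$ joint values.

First, the outcome of a test depends on $y$ only through those variables. The count in Lemma 3 then involves at most $2mr\kappa$ outcomes, and that lemma holds with $\kappa$ in place of $K$.

Second, we use a standard maximal inequality. Given $K$ averages, each of $r$ independent $[0,1]$-valued variables, the largest absolute deviation of an average from its mean has expectation at most $\sqrt{\ln(2K)/(2r)}$ (Boucheron, Lugosi, & Massart, 2013, Lemma 2.2 and Section 2.5). Applied to (4), this shows that $r=\lceil2L^2\ln(2K)\rceil$ tests already give $|\bar f_g-\ell_g|\le M/(2L)$.

With this $r$, conclusions (a) and (b) hold whenever

$$m>4L^2\left(d\ln(8r\kappa L^2)+\ln\frac2\delta\right).$$

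The total number $K$ of hidden values now enters only through $\log\log K$, which the $\tilde O$ of the original theorem suppresses. In that notation, $\ln|X_H|$ can be replaced by $\ln\kappa$ in (1).

**EXAMPLE 1** In a Boolean net where each node has at most two hidden parents, $\kappa\le8$. The bound becomes $\tilde O\big(n^2(d+\ln(1/\delta))/\epsilon^2\big)$, however many nodes are hidden and however many observed parents each node has.

## 6. Directions for further study

Lemma 3 charges every example the full range $M$ of the log loss, although a change at one node moves the loss by at most $M/n$. It would be interesting to find an equally short argument that uses this fact to lower the term $n^2d$ when hidden nodes are present.

The number $d$ enters the proof only as a bound on the VC dimension of the test outcomes. When nodes share parameters, that dimension can be much smaller than $d_1+\cdots+d_n$, and it would be useful to compute it for common models.

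## Notes

1. This agrees with the definition by translation vectors used by Dasgupta (1997), because a shattered set cannot contain two thresholds for the same input.
2. Finiteness of $X_O$ is used only to make the entropy finite and to avoid questions of measurability. For continuous observed variables with conditional densities in $[\gamma,1]$, the same proof gives (a) and (b), provided that the suprema replacing the maxima in (5) are measurable.
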